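# When Preference Learning with Features Is Monotone, and What to Do When It Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference learner is monotone if reporting that $a$ beats $b$ never lowers the score of $a$ or raises the score of $b$. Bradley–Terry estimators with one parameter per item have this property. For scores that are linear in features, earlier work gave sufficient conditions and left open which embeddings are monotone. We answer this question with an exact criterion and a geometric classification. After centering, a monotone embedding in $\mathbb R^d$ consists of vertices of a simplex or a cross-polytope, and possibly the origin. It therefore distinguishes at most $2d+1$ items. The same shapes are necessary and sufficient for the existence of any monotone learner that is consistent whenever the comparisons identify the model. We also show that recognizing monotone embeddings is coNP-complete, and that Gaussian embeddings of $n$ items become monotone at the sharp threshold $d=n^2/(2\pi)$. Finally, we construct a learner that is monotone for every embedding and consistent on every comparison design on which a monotone learner can be.

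## 1 Introduction

Reward models and recommender systems turn pairwise comparisons into scores. A user who reports that item $a$ is better than item $b$ expects the report to help $a$. If it can lower the score of $a$, the user has a reason to report the opposite.

This cannot happen in the classical Bradley–Terry model, where each item has its own parameter (Noothigattu et al., 2020; Fageot et al., 2024). That model, however, says nothing about items that were never compared. Practical systems share parameters through features, and training them can lower the score of the preferred item (Pal et al., 2024; Razin et al., 2024).

Fageot et al. (2025) asked whether generalization and monotonicity can coexist. They studied regularized Bradley–Terry estimators with linear scores and proved monotonicity for a class of *diffusion embeddings*, which includes one-hot encodings of categories. Their work leaves several questions open. Exactly which embeddings are monotone? Can a low-dimensional embedding of many distinct items be monotone? If not, would a different estimator help?

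We answer these questions by studying what the features look like after some items have been forced to tie. Our contributions are as follows.

1. We give a finite necessary and sufficient condition for monotonicity (Proposition 1), and classify the embeddings that satisfy it up to a linear change of coordinates (Theorem 3). Only simplices and cross-polytopes occur.

2. We show that testing the condition is coNP-complete (Theorem 6). A stronger, shift-invariant axiom has a simple test: the features must form a non-obtuse simplex (Proposition 5).

3. We show that the classification applies to all learners that are consistent on every identifying design, including learners for smooth nonlinear models (Theorem 8 and Corollary 9). For an arbitrary embedding, we determine which designs permit monotone consistent learning, and give one algorithm that succeeds on all of them (Propositions 7 and 11).

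4. We locate the dimension at which Gaussian embeddings become monotone, including its leading constant (Theorem 13).

**Related work.** The closest work is Fageot et al. (2025). They differentiate the estimator along an edit of the data and obtain a sufficient condition, called *goodness*, which is an inequality quantified over all graph Laplacians. They verify it for diffusion embeddings, analyze small cases, and test Gaussian embeddings numerically. We reuse their differentiation argument in one direction of Proposition 1.

Bareilles et al. (2025) compare several notions of monotonicity in alignment. A weaker notion, which only concerns the score *difference* of the compared pair, holds for every linear embedding (Fageot et al., 2026). Ge et al. (2024) show that linear reward learning violates other social choice axioms.

Our counterexamples steer the fit by letting selected pairs dominate the comparison counts. Gopalan et al. (2025) use this device in a three-response counterexample for direct preference optimization. Lemma A below is a form of the classical fact that weighted least-squares solutions are averages of basic solutions (Ben-Tal and Teboulle, 1990). The correspondence between non-obtuse simplices and Laplacians is due to Fiedler (2011).

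## 2 Preliminaries

An *embedding* assigns vectors $x_1,\dots,x_n\in\mathbb R^d$ to $n$ items. Repetitions are allowed. A parameter $\beta\in\mathbb R^d$ gives item $a$ the score $\theta_a=\langle\beta,x_a\rangle$. Write $\delta_{ab}=x_a-x_b$. The embedding is *spanning* if these differences span $\mathbb R^d$.

We use the generalized Bradley–Terry model of Fageot et al. (2024) with bounded outcomes. Let $f$ be a symmetric probability measure on $[-1,1]$ whose support contains $\pm1$, and let
$$\Phi(t)=\log\int e^{rt}\,df(r).$$
The function $\Phi$ is smooth, even and strictly convex, with $\Phi(0)=0$. Its derivative is a bijection from $\mathbb R$ onto $(-1,1)$.

A comparison of $a$ with $b$ has an outcome $r$ with law $e^{rt-\Phi(t)}df(r)$, where $t=\theta_a-\theta_b$. This law has mean $\Phi'(t)$ and is stochastically increasing in $t$. Taking $f$ uniform on $\{\pm1\}$ gives the usual Bradley–Terry model.

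A dataset $\mathcal D$ is a finite multiset of triples $(a,b,r)$ with $a\ne b$ and $r\in\operatorname{supp}f$. We identify $(a,b,r)$ with $(b,a,-r)$. An *edit in favor of $a$ against $b$* either raises the outcome of an existing triple $(a,b,r)$ or appends $(a,b,1)$.

A *learner* maps datasets to score vectors $\hat\theta\in\mathbb R^n$. It is **monotone** if no edit in favor of $a$ against $b$ decreases $\hat\theta_a$ or increases $\hat\theta_b$. Our negative results use only edits of the first kind.

The standard learner is the *ridge estimator* $\hat\theta_a=\langle\hat\beta,x_a\rangle$, where $\sigma>0$ and
$$
\hat\beta=\arg\min_\beta\ \frac{\|\beta\|^2}{2\sigma^2}+\sum_{(a,b,r)\in\mathcal D}\Big[\Phi(\langle\beta,\delta_{ab}\rangle)-r\langle\beta,\delta_{ab}\rangle\Big]. \tag{1}
$$
We call an embedding monotone if its ridge estimator is monotone. Any other positive definite penalty $\beta^\top R\beta$ reduces to (1) on replacing $x_a$ by $R^{-1/2}x_a$. Our results therefore also cover the Laplacian priors of Fageot et al. (2025).

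Proofs are in Appendix A.

## 3 Monotonicity of the Ridge Estimator

For a partition $\pi$ of the items, let $W_\pi$ be the space of parameters whose scores are constant on each block. Let $P_\pi$ be the orthogonal projection onto $W_\pi$.

**Proposition 1 (Tie criterion).** *An embedding is monotone if and only if*
$$
\langle x_a,\ P_\pi(x_a-x_b)\rangle\ \ge\ 0\qquad\text{for all partitions }\pi\text{ and all items }a,b. \tag{2}
$$

Thus monotonicity depends on neither $f$ nor $\sigma$. It is preserved by rescaling the embedding and by deleting items. The partition into singletons asks for $\|x_a\|^2\ge\langle x_a,x_b\rangle$, which holds for normalized features. The other partitions ask for much more.

**Example 2 (Normalization does not suffice).** Take $x_1=(1,0)$, $x_2=(0,1)$ and $x_3=(1,1)/\sqrt2$. Many evenly split comparisons of items 1 and 2 confine the scores, in the limit, to the line $t\,(1,1,\sqrt2)$. A report that 1 beats 3 then moves $t$ from zero to a negative value. The score of the winner falls.

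### 3.1 Geometry of Monotone Embeddings

Consider a spanning embedding. Call $v\ne0$ *critical* if the differences $\delta_{ij}$ orthogonal to $v$ span $v^\perp$. Equivalently, $W_\pi=\mathbb Rv$ for some $\pi$. These are the lines to which ties can confine the parameter.

We call the embedding

- **simplicial** if its vectors lie in $\{0,s_0,\dots,s_d\}$, where the $s_j$ are affinely independent and their convex hull contains the origin;
- **antipodal** if its vectors lie in $\{0,\pm b_1,\dots,\pm b_d\}$ for some basis $b_1,\dots,b_d$.

**Theorem 3 (Classification).** *For a spanning embedding, the following are equivalent.*

*(i) Some invertible linear image of the embedding is monotone.*

*(ii) For every critical $v$, the set $\{\langle v,x_a\rangle:a\in[n]\}$ contains at most one positive number and at most one negative number.*

*(iii) The embedding is simplicial or antipodal.*

The spanning assumption loses nothing. Let $o$ be the point of the affine hull of the embedding that is closest to the origin. It is orthogonal to all differences, so $P_\pi o=o$, and subtracting $o$ leaves (2) unchanged. The centered embedding is spanning within the span of its differences. This gives the following.

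**Corollary 4.** *Every monotone embedding in $\mathbb R^d$ is simplicial or antipodal after centering and restriction to its span. In particular, it contains at most $2d+1$ distinct vectors, and this bound is attained.*

So a monotone model can impose very few exact relations on the centered scores. It can make items identical or fix their scores at zero. Beyond that, it can either make pairs of scores opposite or set one weighted average of the scores to zero.

Comparisons are unaffected by a common shift of the scores, so it is also natural to ask for a shift-invariant axiom, as Noothigattu et al. (2020) do. Call a learner *strongly monotone* if, for every item $c$, the relative scores $(\hat\theta_a-\hat\theta_c)_a$ form a monotone learner. A simplex is *non-obtuse* if the gradients of its barycentric coordinates, taken within its affine hull, have pairwise nonpositive inner products.

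**Proposition 5.** *The ridge estimator is strongly monotone if and only if the distinct feature vectors are the vertices of a non-obtuse simplex.*

### 3.2 Complexity of the Criterion

The shapes in Theorem 3 and the condition in Proposition 5 are easy to check. Whether a particular simplex satisfies (2) also depends on its lengths and angles. Unless $\mathrm P=\mathrm{NP}$, that question has no efficient test.

**Theorem 6.** *Deciding whether a rational embedding is monotone is coNP-complete. This remains true for linearly independent feature vectors.*

## 4 Towards Restoring Monotonicity

We now allow arbitrary learners. Their output need not be linear in the features or minimize a loss. A constant learner is monotone, so we also require consistency when the model is correct.

A *design* $H$ is a nonempty set of unordered pairs of items. It is *identifying* if its differences span $\mathbb R^d$. Let $\mathcal D_N$ contain $N$ independent comparisons of each pair in $H$, generated from a parameter $\beta$. A learner is *consistent for $a$ on $H$* if $\hat\theta_a(\mathcal D_N)\to\langle\beta,x_a\rangle$ in probability for every $\beta$. It is *consistent on $H$* if this holds for every item. The ridge estimator is consistent on every identifying design.

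### 4.1 Geometry of Comparison Designs

Define the convex cone
$$
C_a(H)=\operatorname{cone}\{\delta_{ij}:\ \{i,j\}\in H,\ j\ne a\}.
$$
A pair that does not contain $a$ contributes both orientations. A pair $\{a,b\}$ contributes only $x_a-x_b$.

**Proposition 7.** *If a monotone learner is consistent for $a$ on $H$, then $x_a\in C_a(H)$.*

Proposition 11 will give the converse. Together, they show that the shapes in Theorem 3 are forced by the statistical model, whichever estimator is used.

**Theorem 8 (All learners).** *A spanning embedding admits a monotone learner that is consistent on every identifying design if and only if it is simplicial or antipodal.*

The obstruction is local, so it extends to nonlinear models.

**Corollary 9.** *Let $w\mapsto\theta(w)\in\mathbb R^n$ be a continuously differentiable score model. Suppose the gradients $x_a=\nabla\theta_a(w_0)\in\mathbb R^d$ form a spanning embedding. Suppose also that a monotone learner, on each design that is identifying for this embedding, is consistent at all parameters near $w_0$. Then the gradients are simplicial or antipodal. In particular, at most $2d+1$ of them are distinct.*

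### 4.2 The One-Sided Algorithm

One way around Theorem 8 is to enlarge the model by giving each item its own offset, an augmentation also considered by Fageot et al. (2025). The next bound holds uniformly over datasets.

**Proposition 10.** *For any embedding, the augmented vectors $(x_a,\sqrt\lambda\,e_a)\in\mathbb R^{d+n}$ are monotone whenever $\lambda>0$ and $\lambda\ge4\max_a\sum_j|\langle x_a,x_j\rangle|$.*

Offsets this large dominate the features. We can instead keep the original model and give up consistency only where Proposition 7 requires it.

For an ordered pair $(i,j)$, let $N_{ij}$ be its number of comparisons, and let $S_{ij}$ be the sum of their outcomes when written as $(i,j,r)$. Set
$$
L_{ij}=(\Phi')^{-1}\!\left(\frac{S_{ij}-1}{N_{ij}+1}\right),\qquad (\Phi')^{-1}(-1):=-\infty .
$$
This estimates $\theta_i-\theta_j$ after charging $i$ one fictitious loss. It equals $-\infty$ for uncompared pairs. For each item $a$, solve the linear program
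$$
T_a=\max\Big\{\sum\lambda_{ij}L_{ij}\ :\ \sum\lambda_{ij}\delta_{ij}=x_a,\quad\lambda\ge0,\quad\sum\lambda_{ij}\le\Lambda\Big\}. \tag{3}
$$
The sums run over ordered pairs with $j\ne a$ and $L_{ij}>-\infty$. An infeasible program has value $-\infty$.

Choose $\Lambda$ so that, whenever some $x_a$ is a nonnegative combination of a set of differences, it is such a combination with total weight at most $\Lambda$. There are finitely many such sets, so $\Lambda$ depends only on the embedding. The *one-sided learner* outputs
$$
\hat\theta_a=\max\Big\{T_a,\ -\sum_{(i,j):\,j\ne a}(N_{ij}-S_{ij})\Big\}. \tag{4}
$$
The second term only serves to keep the output finite.

**Proposition 11.** *The one-sided learner is monotone for every embedding. If $x_a\in C_a(H)$, it is consistent for $a$ on $H$, with error $O_P(N^{-1/2})$.*

This single learner is therefore consistent for every item and design for which any monotone learner is. On an identifying design it recovers the scores of all uncompared items. It recovers every score if the design remains identifying after the pairs containing any one item are removed. At finite $N$, its output need not be linear in the features.

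## 5 Random Embeddings

Although Theorem 6 rules out a simple general test, one quantity nearly decides monotonicity for almost orthonormal features. It is the largest total positive similarity between one item and the others.

**Lemma 12.** *Let $K$ be the Gram matrix of the embedding, and suppose $\varepsilon:=\|K-I\|_{\rm op}\le1/4$. Put*
$$
\nu=\max_b\sum_{j\ne b}(K_{bj})_+,\qquad \Delta=2\varepsilon+4\varepsilon^2\sqrt n .
$$
*The embedding is monotone if $\nu\le1-\Delta$. It is not monotone if $\nu>1+\Delta$.*

**Theorem 13 (Sharp threshold).** *Let $x_1,\dots,x_n$ be independent standard Gaussian vectors in $\mathbb R^d$, where $d=d(n)\ge1$. Fix $\eta>0$. As $n\to\infty$,*
$$
\Pr[\text{the embedding is monotone}]\ \longrightarrow\ 
\begin{cases}1&\text{if } d\ge(1+\eta)\,n^2/(2\pi),\\[2pt] 0&\text{if } d\le(1-\eta)\,n^2/(2\pi).\end{cases}
$$

Random features can represent every score vector once $d\ge n$, but they need quadratically many dimensions to be monotone.

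The diffusion condition does not detect this threshold. It requires the off-diagonal entries of $(K+\lambda I)^{-1}$ to be nonpositive for $\lambda>0$. By symmetry under sign changes of the $x_j$, this has probability at most $2^{1-n}$ in every dimension.

## A Deferred Proofs

### A.1 The tie criterion

**Lemma A.** *For weights $y_{ij}\ge0$, the matrix $(I+\sum y_{ij}\delta_{ij}\delta_{ij}^\top)^{-1}$ is a convex combination of the projections $P_\pi$.*

*Proof.* For $M\succ0$ and a subspace $W$, let $M_W^{-1}$ be the inverse of the compression of $M$ to $W$, extended by zero on $W^\perp$. Put $q=\delta^\top M_W^{-1}\delta$. The Sherman–Morrison formula gives
$$
(M+y\delta\delta^\top)_W^{-1}=\frac1{1+yq}\,M_W^{-1}+\frac{yq}{1+yq}\,M_{W\cap\delta^\perp}^{-1}.
$$
Start with $W=\mathbb R^d$ and use this identity to remove the rank-one terms one at a time. Every subspace that appears is some $W_\pi$, and $I_{W_\pi}^{-1}=P_\pi$. ∎

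**Proof of Proposition 1.** *Sufficiency.* Interpolate an edit over $s\in[0,1]$. If it raises an outcome from $r$ to $r'$, move the outcome linearly. If it appends a triple, give the new term weight $s$.

The objective is smooth and strongly convex. The implicit function theorem gives
$$
\hat\beta'(s)=c(s)\,\sigma^2\Big(I+\sum y_{ij}(s)\delta_{ij}\delta_{ij}^\top\Big)^{-1}\delta_{ab},\qquad y_{ij}(s)\ge0.
$$
Here $c(s)=r'-r$ in the first case and $c(s)=1-\Phi'(\langle\hat\beta(s),\delta_{ab}\rangle)$ in the second. Both are nonnegative. Lemma A and (2) give $\langle x_a,\hat\beta'(s)\rangle\ge0$. Applying (2) with $a$ and $b$ exchanged gives $\langle x_b,\hat\beta'(s)\rangle\le0$.

*Necessity.* Suppose $\langle x_a,P_\pi\delta_{ab}\rangle<0$. For each pair $i,j$ in a common block of $\pi$, take $N$ copies of each of $(i,j,1)$ and $(i,j,-1)$. Add one triple $(a,b,r)$. The objective is
$$
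\frac{\|\beta\|^2}{2\sigma^2}+\Phi(\langle\beta,\delta_{ab}\rangle)-r\langle\beta,\delta_{ab}\rangle+2N\sum_{i\sim j}\Phi(\langle\beta,\delta_{ij}\rangle).
$$
Let $\beta_N$ be its minimizer for $r=1$. Since $\Phi$ is even, the minimizer for $r=-1$ is $-\beta_N$.

Comparison with $\beta=0$ shows that $\beta_N$ is bounded and that $\sum_{i\sim j}\Phi(\langle\beta_N,\delta_{ij}\rangle)\to0$. Every limit point $\beta_\infty$ therefore lies in $W_\pi$. Comparison with the points of $W_\pi$ shows that it minimizes the first three terms there. That minimizer is unique and satisfies
$$
\beta_\infty=\sigma^2\big(1-\Phi'(\langle\beta_\infty,\delta_{ab}\rangle)\big)P_\pi\delta_{ab}.
$$
The scalar factor is positive, so $\langle x_a,\beta_N\rangle<0$ for large $N$. Raising $r$ from $-1$ to $1$ changes the score of $a$ from positive to negative. ∎

### A.2 The classification

Condition (ii) of Theorem 3 is equivalent to
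$$
\langle v,x_a\rangle\,\langle v,x_a-x_b\rangle\ge0\qquad\text{for all critical }v\text{ and all }a,b. \tag{5}
$$
It is invariant under invertible linear maps.

**Lemma B.** *If a spanning embedding satisfies (ii), and $I=\sum c_{ij}\delta_{ij}\delta_{ij}^\top$ for some $c_{ij}\ge0$, then it is monotone.*

*Proof.* Fix $\pi$ and let $M=I+t\sum_{i\sim j}\delta_{ij}\delta_{ij}^\top$ with $t\ge0$. By hypothesis, $M=\sum_e y_e\delta_e\delta_e^\top$ with $y_e\ge0$, where $e$ runs over pairs. The Cauchy–Binet formula gives
$$
\det(M)\,z^\top M^{-1}z=\det(M+zz^\top)-\det M=\sum_{|S|=d-1}\Big(\prod_{e\in S}y_e\Big)\det\big((\delta_e)_{e\in S},z\big)^2 .
$$
Each determinant on the right is identically zero or equals $\langle v,z\rangle$ for a critical $v$. Hence $M^{-1}$ is a nonnegative combination of matrices $vv^\top$ with $v$ critical. By (5), $\langle x_a,M^{-1}\delta_{ab}\rangle\ge0$. Finally, $M^{-1}\to P_\pi$ as $t\to\infty$, which proves (2). ∎

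**Proof of Theorem 3.**

**(i) ⇒ (ii).** By invariance, assume the embedding itself is monotone. If $W_\pi=\mathbb Rv$, then $P_\pi=vv^\top/\|v\|^2$, and (2) becomes (5).

**(ii) ⇒ (i).** Change coordinates so that $\sum_{i<j}\delta_{ij}\delta_{ij}^\top=I$, and apply Lemma B.

**(iii) ⇒ (ii).** If $v$ is critical, every linear functional that is constant on the level sets of $v$ in the embedding is a multiple of $v$. Suppose $v$ takes two distinct values of the same sign. We construct such a functional $w$ that is not a multiple of $v$.

In the antipodal case, define $w$ by $\langle w,b_i\rangle=\langle v,b_i\rangle^3$.

In the simplicial case, let $m$ be the barycentric coordinates of the origin. A list of values $u_j$ at the vertices comes from a linear functional exactly when $\sum m_ju_j=0$. Let $S_1,S_2$ be the vertex sets on which $v$ takes the two values. Since $m\ge0$, there is $(c_1,c_2)\ne0$ with
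$$c_1c_2\le0,\qquad c_1m(S_1)+c_2m(S_2)=0.$$
Let $w$ equal $c_1$ on $S_1$, $c_2$ on $S_2$, and zero on the other vertices. In both cases $w$ has the required properties, a contradiction.

**(ii) ⇒ (iii).** Let $X$ be the set of distinct feature vectors. It affinely spans $\mathbb R^d$.

*Step 1: every $d$-dimensional simplex with vertices in $X$ contains the origin.* Let $\ell_j$ be one of its barycentric coordinate functions. The linear functional $\ell_j-\ell_j(0)$ is constant on a facet, so it is critical. Its values include $1-\ell_j(0)$ and $-\ell_j(0)$. By (ii), these cannot both be positive. Thus $\ell_j(0)\ge0$.

*Step 2: every minimal affinely dependent subset $Z$ of $X\setminus\{0\}$ has the form $\{\pm x,\pm y\}$.* Write its affine dependence as $p-q$, where $p$ and $q$ are probability vectors whose supports $Z_+$ and $Z_-$ partition $Z$. The points are distinct, so $|Z|\ge3$, and we may assume $|Z_+|\ge2$.

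Extend $Z$ to an affinely spanning set $Y\subseteq X$ of $d+2$ points. All affine dependences of $Y$ are multiples of $p-q$. Removing any $j\in Z$ leaves a $d$-dimensional simplex. By Step 1, the origin is the mean of a probability vector $m^j$ on $Y$ with $m^j_j=0$.

For $j,k\in Z_-$, write $m^j-m^k=t(p-q)$. Coordinate $j$ gives $t\ge0$, and coordinate $k$ gives $t\le0$. Thus these vectors all equal one vector $m$, which vanishes on $Z_-$. The same argument gives a vector $m'$ that vanishes on $Z_+$. Since $m-m'$ is a multiple of $p-q$, we have
$$m=sp\ \text{ on } Z_+\qquad\text{for some } s\in[0,1].$$

A list of values $u$ on $Y$ comes from a linear functional exactly when
$$
p\cdot u=q\cdot u,\qquad m\cdot u=0. \tag{6}
$$
Fix $i\in Z_+$, and partition $Y$ into $\{i\}$, $Z_-$ and the remaining points. The block-constant solutions of (6) form a line, so they are critical. The line is generated by the respective values
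$$
1-sp_i,\qquad (1-s)p_i,\qquad -sp_i .
$$
The first exceeds the second because $p_i<1$. If $s<1$, both are positive, contrary to (ii). Hence $s=1$ and $m=p$. Both $p$ and $q$ therefore have mean zero. As $0\notin Z$, it follows that $|Z_-|\ge2$.

Now take nonempty proper subsets $A\subset Z_+$ and $B\subset Z_-$. Partition $Y$ into $Z_+\setminus A$, $Z_-\setminus B$ and the remaining points. The block-constant solutions of (6) again form a line, generated by
$$
-\frac{p(A)}{1-p(A)},\qquad-\frac{q(B)}{1-q(B)},\qquad1 .
$$
By (ii), $p(A)=q(B)$. Replacing $B$ by $Z_-\setminus B$ gives $p(A)=1-q(B)$, so both equal $1/2$. Taking $A$ and $B$ to be singletons shows that every nonzero entry of $p$ and $q$ is $1/2$. Thus $Z_+$ and $Z_-$ are each a pair of opposite vectors.

*Step 3: conclusion.* Suppose $X\setminus\{0\}$ is affinely independent. If it has $d+1$ points, Step 1 shows that $X$ is simplicial. Otherwise it has $d$ points and $0\in X$, so $X$ is the vertex set of a simplex with one vertex at the origin.

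Suppose instead that $X\setminus\{0\}$ is affinely dependent. By Step 2, it contains a pair $\pm x$. Choose a set $B\subseteq X\setminus\{0\}$ containing one representative of each vector up to sign, with $x\in B$. The set $B\cup\{-x\}$ contains only one opposite pair, so Step 2 shows that it is affinely independent. Hence $|B|\le d$. Since $B$ spans $\mathbb R^d$, it is a basis, and $X$ is antipodal. ∎

**Proof of Proposition 5.** Translating the features does not change $\hat\beta$. Strong monotonicity is therefore equivalent to monotonicity of $(x_a-x_c)_a$ for every $c$. We work in the span of the differences. The case of a single distinct vector is trivial.

Assume strong monotonicity. By Step 1 above, every full-dimensional simplex with vertices in $X$ contains every $x_c$. All these simplices thus coincide. Each point of $X$ is a vertex of one of them, so $X$ is affinely independent.

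Let $g_i$ be the gradients of the barycentric coordinates. If there are two vertices, their gradients are opposite. Otherwise, fix distinct vertices $b,c$, tie all the others, and let $a$ be one of the tied vertices. Then $W_\pi=\operatorname{span}(g_b,g_c)$, and $P_\pi\delta_{ba},P_\pi\delta_{ca}$ is the basis dual to $g_b,g_c$. Criterion (2) for the embedding translated by $-x_c$ says that these two dual vectors have nonnegative inner product. Inverting their $2\times2$ Gram matrix gives $\langle g_b,g_c\rangle\le0$.

Conversely, take a non-obtuse simplex. We have $\beta=\sum_i\langle\beta,x_i\rangle g_i$ and $\sum_i g_i=0$. Hence
$$
\|\beta\|^2=\sum_{i<j}\big(-\langle g_i,g_j\rangle\big)\langle\beta,\delta_{ij}\rangle^2 .
$$
Each translated embedding is simplicial, so it satisfies (ii). Lemma B shows that it is monotone. ∎

### A.3 Linearly independent features

Write $G_{ab}=\langle x_a,P_\pi x_b\rangle$, so that (2) reads $G_{aa}\ge G_{ab}$. Let $J$ be the orthogonal projection of $\mathbb R^n$ that averages over the blocks of $\pi$.

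**Lemma C.** *Suppose the Gram matrix $K$ is invertible, and put $F=K^{-1}-I$. Then $G$ is the inverse of $JK^{-1}J$ on the range of $J$, extended by zero. If $A$ is the block of $a$, the block-constant vector $w=|A|\,Ge_a$ satisfies*
$$
w+JFw=\mathbf 1_A. \tag{7}
$$

*Proof.* The vector $x_a-P_\pi x_a$ is a combination of differences within blocks. It therefore equals $\sum g_ix_i$ for some $g$ with $Jg=0$. Thus $Ge_a=K(e_a-g)$, and $JK^{-1}Ge_a=Je_a$. Also, $Ge_a$ is block-constant because $P_\pi x_a\in W_\pi$. Both claims follow. ∎

**Proof of Theorem 6.** A violating triple $(\pi,a,b)$ can be checked by rational linear algebra, so the problem is in coNP.

For hardness, we reduce from deciding whether a simple graph has a cut with at least $k$ edges. This problem is NP-complete (Garey et al., 1976). Label the vertices $3,\dots,n$, and assume $1\le k\le n^2/2$.

Let $E$ be the symmetric matrix with $E_{ij}=2$ on edges, $E_{12}=E_{21}=1-2k$, and zeros elsewhere. Then $\|E\|_{\rm op}\le n^2$. Put $\tau=1/(100n^6)$ and $\gamma=\tau n^2$. Define $n+1$ linearly independent vectors in $\mathbb R^{n+1}$ by
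$$
x_i=\big((I-\tau E)e_i,\ 0\big)\quad(i\le n),\qquad x_*=x_1-x_2+20n\,e_{n+1}.
$$

*The first $n$ items.* Their Gram matrix is $K=(I-\tau E)^2$. Its inverse has a power series, which gives
$$\|F-2\tau E\|_{\rm op}\le4\gamma^2,\qquad\|F\|_{\rm op}\le3\gamma.$$
For any partition of $[n]$, Lemma C and a Neumann series now yield
$$
G=J-2\tau JEJ+R,\qquad\|R\|_{\rm op}\le14\gamma^2<2\tau/n^2 .
$$
In particular, every entry of $G$ is within $3\gamma\le1/(10n)$ of the corresponding entry of $J$. Items in different blocks therefore satisfy $G_{aa}>G_{ab}$. Items in the same block satisfy $G_{aa}=G_{ab}$.

If 1 and 2 share a block, then $G_{12}>0$. Suppose they lie in different blocks $A$ and $B$, joined by $e(A,B)$ edges. Then
$$
(JEJ)_{12}=\frac{2e(A,B)-2k+1}{|A||B|}.
$$
The numerator is odd, so this has absolute value at least $1/n^2$. Hence $G_{12}<0$ exactly when $e(A,B)\ge k$. Such a partition exists exactly when the graph has a cut with at least $k$ edges.

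*Partitions in which $*$ is a singleton.* The entries above are unchanged, and $G_{a*}=G_{a1}-G_{a2}$. Since $G_{**}\ge400n^2$, the inequalities $G_{**}\ge G_{*a}$ hold. If $a$ is outside the block of 1, then
$$G_{aa}-G_{a*}\ge\frac1n-\frac3{10n}>0.$$
If $a$ is in the block of 1, then $G_{aa}-G_{a*}=G_{12}$. So (2) fails for this partition exactly when $G_{12}<0$.

*Partitions in which $*$ is tied to an item $c$.* Let $P'$ be the projection obtained by making $*$ a singleton, and put $h=P'(x_*-x_c)$. Then
$$P_\pi=P'-\frac{hh^\top}{\|h\|^2}.$$
We have $\|h\|\ge20n$ and $|\langle x_a,h\rangle|\le4$ for $a\le n$. The entries among the first $n$ items therefore remain within $1/(5n)$ of those of $J$, and (2) holds for these items. It also holds for $*$, because $P_\pi x_*=P_\pi x_c$.

The embedding is thus monotone if and only if the graph has no cut with at least $k$ edges. ∎

**Proof of Proposition 10.** After rescaling, the augmented Gram matrix is $I+E$ with $\|E\|_{\infty\to\infty}\le1/4$. Hence $\|F\|_{\infty\to\infty}\le1/3$. Since $J$ is a contraction in the maximum norm, (7) gives $\|w\|_\infty\le3/2$, and then $\|w-\mathbf 1_A\|_\infty\le1/2$. Thus $w_a\ge1/2\ge w_b$ for $b\notin A$, while $w_a=w_b$ for $b\in A$. This is (2). ∎

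**Proof of Lemma 12.** Put $E=K-I$. Then $F=-E+E^2K^{-1}$, with
$$\|F\|_{\rm op}\le4\varepsilon/3\le1/3,\qquad\|E^2K^{-1}\|_{\rm op}\le4\varepsilon^2/3.$$
Equation (7) gives $\|w\|\le\frac32\sqrt{|A|}$. Thus $\xi=w-\mathbf 1_A$ satisfies $\|\xi\|\le2\varepsilon\sqrt{|A|}$. Since $\xi$ is constant on $A$,
$$
|w_a-1|\le2\varepsilon .
$$
Substituting $w=\mathbf 1_A+\xi$ into (7) gives
$$
w=\mathbf 1_A+JE\mathbf 1_A+\rho,\qquad\rho=-JE^2K^{-1}\mathbf 1_A-JF\xi,\qquad\|\rho\|\le4\varepsilon^2\sqrt n .
$$
For $b\notin A$, the number $(JE\mathbf 1_A)_b$ is an average of sums $\sum_{j\in A}K_{b'j}$ with $b'\notin A$. It is therefore at most $\nu$. If $\nu\le1-\Delta$, then $w_b\le w_a$, and (2) holds.

Suppose $\nu>1+\Delta$. Choose $b$ attaining $\nu$, tie the set $A=\{j\ne b:K_{bj}>0\}$, and leave all other items as singletons. Then $(JE\mathbf 1_A)_b=\nu$, so $w_b>w_a$ for $a\in A$. ∎

**Proof of Theorem 13.** Rescale the vectors by $d^{-1/2}$. First suppose that $n/\sqrt{2\pi d}\to\kappa\in(0,\infty)$.

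For $d\ge n$, the singular values of a $d\times n$ standard Gaussian matrix lie in $\sqrt d\pm(\sqrt n+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $t=\sqrt n$ gives $\varepsilon=O(n^{-1/2})$ with probability tending to one. Hence $\Delta\to0$ in probability.

Conditionally on $x_b$,
$$
\sum_{j\ne b}(K_{bj})_+=\frac{\|x_b\|}{\sqrt d}\sum_{j\ne b}(g_j)_+ ,
$$
where the $g_j$ are independent standard normal variables. The last sum has mean $(n-1)/\sqrt{2\pi}$ and is a $\sqrt n$-Lipschitz function of $g$. By Gaussian concentration and a union bound, with probability tending to one all $n$ such sums are within $O(\sqrt{n\log n})$ of their mean. Also, $|\|x_b\|^2-1|\le\varepsilon$. Therefore $\nu\to\kappa$ in probability. By Lemma 12, the probability of monotonicity tends to one if $\kappa<1$ and to zero if $\kappa>1$.

For general $d(n)$, recall that deleting items preserves monotonicity. In the upper range, add independent items until there are $\lfloor\kappa\sqrt{2\pi d}\rfloor$, for a fixed $\kappa\in((1+\eta)^{-1/2},1)$.

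In the lower range, it suffices to treat subsequences on which $d$ is bounded or tends to infinity. Corollary 4 handles the first case. In the second, keep $\lfloor\kappa\sqrt{2\pi d}\rfloor$ items, for a fixed $\kappa\in(1,(1-\eta)^{-1/2})$. ∎

### A.4 Arbitrary learners

**Proof of Proposition 7.** Suppose $x_a\notin C_a(H)$. Farkas' lemma gives a vector $v$ that is nonnegative on $C_a(H)$ and has $\langle v,x_a\rangle<0$. Thus $\langle v,\delta_{ij}\rangle=0$ for pairs in $H$ that do not contain $a$, and $\langle v,\delta_{ab}\rangle\ge0$ for $\{a,b\}\in H$.

Generate $\mathcal D_N$ from $\beta$ and $\mathcal D_N'$ from $\beta+v$, using the quantile coupling for each comparison. Outcomes that do not involve $a$ agree. Outcomes that involve $a$ are at least as favorable to $a$ in $\mathcal D'_N$. Monotonicity gives
$$\hat\theta_a(\mathcal D'_N)\ge\hat\theta_a(\mathcal D_N)$$
almost surely. Consistency makes the difference converge to $\langle v,x_a\rangle<0$, a contradiction. ∎

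**Proof of Proposition 11.** The argument of $(\Phi')^{-1}$ in $L_{ab}$ is the average of the observed outcomes and one extra $-1$. An edit in favor of $a$ against $b$ weakly increases this average and weakly decreases the one in $L_{ba}$. All other $L_{ij}$ are unchanged.

Program (3) for $a$ does not use $L_{ba}$. Raising $L_{ab}$ can only increase its objective or enlarge its feasible set. Hence $T_a$ weakly increases, and in the same way $T_b$ weakly decreases. The edit also weakly decreases $N_{ab}-S_{ab}$ and weakly increases $N_{ba}-S_{ba}$. Both terms in (4) therefore move in the required direction.

On a design $H$, pairs outside $H$ have $L_{ij}=-\infty$. For pairs in $H$, the central limit theorem gives
$$L_{ij}=\theta_i-\theta_j+O_P(N^{-1/2}).$$
If $x_a\in C_a(H)$, program (3) is feasible with probability tending to one. Every feasible $\lambda$ satisfies $\sum\lambda_{ij}(\theta_i-\theta_j)=\theta_a$. Thus
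$$
|T_a-\theta_a|\le\Lambda\max_{(i,j):\,\{i,j\}\in H}|L_{ij}-(\theta_i-\theta_j)|=O_P(N^{-1/2}).
$$
The second term of (4) tends to $-\infty$, because $H$ is nonempty and each outcome has mean strictly below 1. ∎

**Proof of Theorem 8.** We use condition (ii) of Theorem 3.

Suppose it fails. After a possible change of sign, there are a critical $v$ and items $a,b$ with
$$\langle v,x_b\rangle<\langle v,x_a\rangle<0.$$
Let $H$ consist of $\{a,b\}$ and $d-1$ pairs whose differences span $v^\perp$. This design is identifying. The functional $v$ is nonnegative on $C_a(H)$ and negative at $x_a$. By Proposition 7, no monotone learner is consistent on $H$.

Suppose (ii) holds. Fix an identifying design $H$ and an item $a$. Choose $d$ pairs $e$ of $H$ whose differences $\delta_e$ form a basis, orienting those that contain $a$ as $x_a-x_b$. The vectors $v_e$ of the dual basis are critical, and
$$x_a=\sum_e\langle v_e,x_a\rangle\,\delta_e.$$
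If $e$ contains $a$, then $\langle v_e,x_a-x_b\rangle=1$, so (5) gives $\langle v_e,x_a\rangle\ge0$. The other pairs are available in both orientations. Hence $x_a\in C_a(H)$, and Proposition 11 applies. ∎

**Proof of Corollary 9.** Suppose the gradients violate (ii), and take $v,a,b,H$ as in the preceding proof. The map from $w$ to the $d$ score differences on $H$ has an invertible derivative at $w_0$. By the inverse function theorem, there is a curve through $w_0$ along which $\theta_a-\theta_b$ increases at unit speed and the other $d-1$ differences stay fixed.

Its tangent at $w_0$ is a positive multiple of $v$, so $\theta_a$ initially decreases strictly. The coupling from Proposition 7, applied to $w_0$ and a nearby later point of the curve, contradicts monotonicity and consistency. ∎
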